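# A short convergence proof for a polynomial-based QCQP solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the convergence theorem of Schlor, Iannelli, Kim, Shim and Allgöwer for their encryption-compatible solver of quadratically constrained quadratic programs (QCQPs). The main difficulty is to show that the iterates stay feasible without a projection. We observe that the gradient step is a monotone map, so that feasibility follows from comparing the current iterate with one boundary point. A single telescoping sum then gives convergence. The theorem is obtained in full, with an explicit error bound and without square summability of the step sizes. Finally, we deduce convergence of the iterates and a closed-form choice of the penalty scaling.

## I. Introduction

Homomorphic encryption lets a server add and multiply numbers that it cannot read. Comparisons and projections are not natively available, which makes constraints hard to enforce. For a convex quadratic cost on an ellipsoid, Schlor et al. [1] avoid these operations by taking one gradient step on each of a sequence of polynomials of growing degree. Their main result [1, Theorem 1] is that the cost of the iterates tends to the constrained minimum.

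In this paper, we prove that result by a simpler argument. It uses only convexity, Taylor's theorem and elementary linear algebra, and it assumes no result of [1].

### A. Related work

The only earlier proof that we know is the one in [1]. There, feasibility is established in three stages. The image of each level set of the constraint function is computed as an ellipsoid by inverting a level-dependent matrix. These ellipsoids are compared through a chain of matrix inequalities. The outermost one is then controlled by inscribed balls, whose radius is determined by the curvature of the feasible set. Convergence is derived from a subgradient-type estimate, whose error terms need a separate summability lemma.

For our proof, we draw on several known ideas. Boundary tests for invariance are classical in continuous time, but in general they do not carry over to discrete time; see [2], [3]. The property that a map sends a domain into the convex hull of its boundary values is studied, e.g., in [4]. For monotone maps it is elementary, and our contribution is its use for this solver. The telescoping estimate is the standard one for smooth convex minimization, as in [5], and the corollary on the iterates is a quasi-Fejér argument [6]. Gradient steps with a varying exterior penalty were analyzed in [7]. The smoothness constant and the monotonicity of the penalized cost along the iterates are due to [1], and we reprove both.

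### B. Contribution

We prove [1, Theorem 1] with two simplifications:

- the computation and comparison of image ellipsoids is replaced by monotonicity along one ray, and the curvature argument by expanding a square;
- the summability lemma is no longer needed, because the gradient terms cancel exactly.

The same proof also yields

- an error bound for every iterate and convergence of the iterates, and
- an explicit admissible scaling for every ellipsoid.

### C. Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\preceq$ for the Loewner order. The extreme singular values of a matrix $M$ are $\bar\sigma(M)$ and $\underline\sigma(M)$. For $A\succ0$, we set $\|u\|_A=\sqrt{u^\top Au}$. The index $k$ runs through $1,2,\dots$.

## II. Problem setup and main idea

This section states the problem and outlines the proof.

### A. Problem setup

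Let $Q\succeq0$, $A\succ0$ and $q,v\in\mathbb R^n$, and put

$$
f(x)=\tfrac12x^\top Qx+q^\top x,\qquad g(x)=\|x-v\|_A^2 .
$$

The problem is to find a point of

$$
\mathcal X^\star=\arg\min_{x\in\mathcal C}f(x),\qquad \mathcal C=\{x\mid g(x)\le1\}. \tag{1}
$$

The ellipsoid $\mathcal C$ is convex and compact, so $\mathcal X^\star\neq\emptyset$. Its boundary is $\partial\mathcal C=\{x\mid g(x)=1\}$.

### B. Main idea

Let $F(x)=x-\gamma\nabla J(x)$ be a gradient step with $\gamma\nabla^2J\preceq I$ on $\mathcal C$. If $x$ moves in a direction $u$, then $\langle u,F(x)\rangle$ cannot decrease. Suppose that $F(x)$ lies beyond a supporting hyperplane of $\mathcal C$ with outer normal $u$. Moving $x$ along $u$ to the boundary then produces a boundary point whose image also lies beyond that hyperplane. Hence, feasibility only has to be checked on $\partial\mathcal C$, where the gradient of the penalty does not depend on its degree.

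## III. Sequence of unconstrained problems

For a scaling $m\ge0$, the auxiliary costs and smoothness constants of [1] are

$$
J_k(x)=f(x)+\frac mk\,g(x)^k,\qquad L_k=\bar\sigma\big(Q+m(4k-2)A\big).
$$

We need the following two properties.

**Lemma 1.** *On $\mathcal C$, we have*

$$
f\le J_{k+1}\le J_k\le f+\frac mk\qquad\text{and}\qquad 0\preceq\nabla^2J_k\preceq L_kI .
$$

*Proof.* The first claim follows from $0\le g\le1$. For the second,

$$
u^\top\nabla^2J_k\,u=u^\top Qu+2m\,g^{k-1}\|u\|_A^2+m(k-1)g^{k-2}\langle u,\nabla g\rangle^2,
$$

where the last term is absent for $k=1$. All terms are nonnegative. By Cauchy–Schwarz, $\langle u,\nabla g\rangle^2\le4g\|u\|_A^2$, so the sum is at most $u^\top(Q+m(4k-2)A)u$. ∎

## IV. Sequential gradient descent

The algorithm of [1] is

$$
x_{k+1}=x_k-\gamma_k\nabla J_k(x_k). \tag{2}
$$

**Assumption 1.** We have $x_1\in\mathcal C$, $\gamma_k>0$, $\gamma_kL_k\le1$ and $\sum_k\gamma_k=\infty$.

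The further condition $\sum_k\gamma_k^2<\infty$ of [1] will not be used. To state the condition on $m$, define for $\mu\in\mathbb R$

$$
d_\mu=\nabla f+\mu\nabla g,\qquad \ell_\mu=\bar\sigma(Q+2\mu A),\qquad r=\frac{\sqrt{\underline\sigma(A)}}{\bar\sigma(A)} .
$$

Thus, $\ell_\mu$ is the constant $L_1$ for the scaling $\mu$.

**Requirement 1 (Scaling).** We have $m\ge0$, and there is a real $\mu\le m$ such that

$$
\|d_\mu(y)\|\le2r\ell_\mu\,\frac{\langle d_\mu(y),\nabla g(y)\rangle}{\|d_\mu(y)\|\,\|\nabla g(y)\|} \tag{3}
$$

for all $y\in\partial\mathcal C$ with $d_\mu(y)\ne0$.

**Remark 1.** Requirement 2 of [1] asks for $m\ge\max(\hat m_{\rm inv},0)$, where $\hat m_{\rm inv}$ is the least $\mu$ satisfying (3). It is therefore covered by taking $\mu=\hat m_{\rm inv}$, which may be negative. We do not assume that (3) holds at $\mu=m$. If $L_1$ in that requirement is instead read as fixed at the actual scaling $m$, replace $\ell_\mu$ by $L_1$ in (3) and in the next proof, and skip the second paragraph of that proof.

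We first show what the requirement gives on the boundary.

**Lemma 2.** *Let Requirement 1 hold, and let $\gamma>0$ with $\gamma L_k\le1$. Then $y-\gamma d_\mu(y)\in\mathcal C$ for all $y\in\partial\mathcal C$.*

*Proof.* On $\partial\mathcal C$, we have $\|\nabla g\|\ge2\sqrt{\underline\sigma(A)}=2r\bar\sigma(A)$, so (3) gives

$$
\bar\sigma(A)\,\|d_\mu\|^2\le\ell_\mu\,\langle d_\mu,\nabla g\rangle\qquad\text{on }\partial\mathcal C. \tag{4}
$$

In particular, $\langle d_\mu,\nabla g\rangle\ge0$ there.

Let $(Q+2\mu A)w=\lambda w$ with $\|w\|_A=1$. The values of $\langle d_\mu,\nabla g\rangle$ at the boundary points $v\pm w$ add up to $4\lambda$, so $\lambda\ge0$. Thus $0\preceq Q+2\mu A\preceq Q+m(4k-2)A$, and $\ell_\mu\le L_k$.

Expanding the square and using (4), with $d_\mu$ and $\nabla g$ evaluated at $y$, we get

$$
g(y-\gamma d_\mu)=1-\gamma\langle d_\mu,\nabla g\rangle+\gamma^2\|d_\mu\|_A^2\le1-\gamma(1-\gamma\ell_\mu)\langle d_\mu,\nabla g\rangle\le1 .\qquad ∎
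$$

The key step passes from the boundary to the whole set.

**Proposition 1.** *Let Requirement 1 hold, and let $\gamma>0$ with $\gamma L_k\le1$. Then $F(x)=x-\gamma\nabla J_k(x)$ maps $\mathcal C$ into $\mathcal C$.*

*Proof.* Let $x\in\mathcal C$ and $u=(\nabla g)(F(x))$. If $u=0$, then $F(x)=v\in\mathcal C$. Otherwise, let $y$ be the last point in $\mathcal C$ of the ray $x+su$, $s\ge0$. Since the ray leaves $\mathcal C$ at $y$, we have $g(y)=1$ and $\langle u,\nabla g(y)\rangle\ge0$. By Lemma 2, $z=y-\gamma d_\mu(y)$ lies in $\mathcal C$.

Between $x$ and $y$, the function $s\mapsto\langle u,F(x+su)\rangle$ has derivative $u^\top(I-\gamma\nabla^2J_k)u\ge0$ by Lemma 1. Since $\nabla J_k(y)=d_\mu(y)+(m-\mu)\nabla g(y)$, it follows that

$$
\langle u,F(x)\rangle\le\langle u,F(y)\rangle=\langle u,z\rangle-\gamma(m-\mu)\langle u,\nabla g(y)\rangle\le\langle u,z\rangle .
$$

Convexity of $g$ now gives

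$$
1\ge g(z)\ge g(F(x))+\langle u,z-F(x)\rangle\ge g(F(x)).\qquad ∎
$$

We can now prove [1, Theorem 1], together with an error bound.

**Theorem 1.** *Let Assumption 1 and Requirement 1 hold, and let $x^\star\in\mathcal X^\star$. Then the iterates (2) lie in $\mathcal C$, and for every $N\ge1$,*

$$
0\le f(x_{N+1})-f(x^\star)\le\frac{\|x_1-x^\star\|^2+2/\bar\sigma(A)}{2\sum_{k=1}^N\gamma_k}. \tag{5}
$$

*In particular, $f(x_k)\to f(x^\star)$ as $k\to\infty$.*

*Proof.* By Proposition 1, all iterates lie in $\mathcal C$. This gives the lower bound in (5), and Lemma 1 applies on the segments joining $x_k$ to $x_{k+1}$ and to $x^\star$. Taylor's theorem with $\gamma_kL_k\le1$, followed by convexity of $J_k$, yields

$$
\begin{aligned}
J_k(x_{k+1})&\le J_k(x_k)-\tfrac{\gamma_k}2\|\nabla J_k(x_k)\|^2\\
&\le J_k(x^\star)+\langle\nabla J_k(x_k),x_k-x^\star\rangle-\tfrac{\gamma_k}2\|\nabla J_k(x_k)\|^2\\
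&=J_k(x^\star)+\frac{\|x_k-x^\star\|^2-\|x_{k+1}-x^\star\|^2}{2\gamma_k}.
\end{aligned}
$$

The first line and Lemma 1 give $J_{k+1}(x_{k+1})\le J_k(x_{k+1})\le J_k(x_k)$. Hence $f(x_{N+1})\le J_{N+1}(x_{N+1})\le J_k(x_{k+1})$ for all $k\le N$. Together with $J_k(x^\star)\le f(x^\star)+m/k$, this shows that

$$
2\gamma_k\big(f(x_{N+1})-f(x^\star)\big)\le\|x_k-x^\star\|^2-\|x_{k+1}-x^\star\|^2+\frac{2m\gamma_k}k . \tag{6}
$$

Since $2mk\,\bar\sigma(A)\le L_k\le1/\gamma_k$, the last term is at most $1/(\bar\sigma(A)k^2)$. Summing (6) over $k=1,\dots,N$ and using $\sum_k k^{-2}\le2$ gives (5). ∎

The proof of the main theorem is now complete. The rest of the paper records by-products.

**Corollary 1.** *Under the hypotheses of Theorem 1, $x_k$ converges to a point of $\mathcal X^\star$.*

*Proof.* By compactness, a subsequence converges to some $\bar x\in\mathcal C$, and $\bar x\in\mathcal X^\star$ by Theorem 1. The left side of (6) is nonnegative, so for $j\ge k$,

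$$
\|x_j-\bar x\|^2\le\|x_k-\bar x\|^2+\frac1{\bar\sigma(A)}\sum_{i\ge k}\frac1{i^2}.
$$

The right side tends to zero as $k$ runs through the subsequence. ∎

### A. Parameters for an encrypted implementation

With encrypted data, the scaling and the number of iterations must be fixed in advance. The bound (5) provides a sufficient number of iterations. For the scaling, note that (3) entered our proof only through the weaker inequality (4), which is easy to ensure.

**Proposition 2.** *Theorem 1 and Corollary 1 remain true if Requirement 1 is replaced by*

$$
\|\nabla f(y)\|\le m\,\|\nabla g(y)\|\qquad\text{for all }y\in\partial\mathcal C. \tag{7}
$$

*Condition (7) holds whenever*

$$
m\ge\frac{\|Qv+q\|}{2\sqrt{\underline\sigma(A)}}+\frac{\bar\sigma(Q)}{2\,\underline\sigma(A)} .
$$

*Proof.* See the Appendix. ∎

## V. Example: $\min(a,b)$

For $a\ne b$, the example of [1] takes $f(x)=x$, $A=4/(a-b)^2$ and $v=(a+b)/2$, so that $x^\star=\min(a,b)$. Condition (7) becomes $m\ge|a-b|/4$, which is the threshold found there.

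Let $m=\alpha|a-b|/4$ with $\alpha\ge1$, let $x_1=v$, and choose $\gamma_k=1/L_k=|a-b|/(\alpha(4k-2))$. Since $\sum_{k=1}^N(2k-1)^{-1}\ge\frac12\ln(2N+1)$, the bound (5) gives

$$
0\le x_{N+1}-\min(a,b)\le\frac{3\alpha\,|a-b|}{2\ln(2N+1)} .
$$

For $0<\alpha<1$, the first step $x_2=v-|a-b|/(2\alpha)$ already leaves $\mathcal C$. Thus, (7) is sharp for feasibility in this example.

## VI. Summary and Outlook

We proved the convergence theorem of [1] from monotonicity of the gradient step along one ray and a single telescoping sum. The argument also gave an error bound, convergence of the iterates and an explicit scaling.

For $m>0$ and $\gamma_k=1/L_k$, the bound (5) is only of order $1/\ln N$, because $L_k$ grows linearly. It is natural to ask how much is gained by raising the degree more slowly. The ray argument does not use that $g$ is quadratic, so it may also help with other convex polynomial constraints.

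## Appendix

### A. Proof of Proposition 2

Condition (7) forces $m\ge0$ and reads $\|d_m-m\nabla g\|^2\le m^2\|\nabla g\|^2$, that is,

$$
\|d_m\|^2\le2m\langle d_m,\nabla g\rangle\qquad\text{on }\partial\mathcal C .
$$

In particular, $\langle d_m,\nabla g\rangle\ge0$ there. Since $2m\bar\sigma(A)\le\ell_m$, inequality (4) holds with $\mu=m$, and all later arguments apply unchanged.

For the second claim, let $y\in\partial\mathcal C$. Then $\|y-v\|\le1/\sqrt{\underline\sigma(A)}$, so

$$
\|\nabla f(y)\|\le\|Qv+q\|+\frac{\bar\sigma(Q)}{\sqrt{\underline\sigma(A)}}\le2m\sqrt{\underline\sigma(A)}\le m\|\nabla g(y)\| .\qquad ∎
$$
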